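# A Sharp Threshold for Sparse Online Learning, with Support Bounds for Dual Averaging and FTRL-Proximal

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much regret an online learner must accept to keep its model sparse. The learner may use at most $k$ nonzero weights on each round and is compared with the best model that uses $s$. For adversarial losses that are $\alpha$-strongly convex and $\beta$-smooth, there is a sharp threshold at $k=\kappa s$, where $\kappa=\beta/\alpha$. With $(1+\epsilon)\kappa s$ weights, a randomized variant of FTRL-Proximal has regret $O(s\log(dT)/\epsilon)$ in dimension $d$, at nearly linear cost per round. At the threshold its regret is $O(\sqrt T)$. Below it, every round costs a fixed amount, which we compute exactly. Avoiding this cost takes exponentially many oracle calls, even with implicit updates. In high dimension our upper and lower bounds match in all three regimes.

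We also prove sparsity bounds for the standard $L_1$ algorithms, as asked by McMahan (2010). On stochastic problems, the number of features that dual averaging or FTRL-Proximal ever uses is bounded by a multiple of its regret. Under sparse eigenvalue conditions, FTRL-Proximal uses $O(\kappa s\log T)$ features and has polylogarithmic regret. FOBOS can be forced to have either linear regret or $\Omega(d)$ nonzero weights.

**Keywords:** online convex optimization, sparsity, follow-the-regularized-leader, minimax regret, oracle complexity

## 1 Introduction

Online convex optimization asks a learner to commit to a weight vector $X_t\in\mathbb R^d$ before it sees the loss $f_t$, for $t=1,\dots,T$. Against a comparator $u$ it is charged
$$\mathrm{Regret}(u)=\sum_{t=1}^T\big(f_t(X_t)-f_t(u)\big).$$
In large applications the number of nonzero weights $\|X_t\|_0$ also matters, because it sets the cost of storing and evaluating the model.

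The usual remedy is an $L_1$ penalty, as in FOBOS (Duchi and Singer, 2009), regularized dual averaging (RDA; Xiao, 2010), and FTRL-Proximal (McMahan and Streeter, 2010; McMahan, 2010). McMahan (2010) wrote all three as one follow-the-regularized-leader (FTRL) update. He traced the denser models of FOBOS to its linearization of past penalties, and left quantitative bounds on sparsity as an open problem. Behind that problem lies a broader one: what is the best tradeoff between sparsity and regret that an online method can reach?

We require $\|X_t\|_0\le k$ on every round and allow any comparator with $\|u\|_0\le s$ and $\|u\|_\infty\le B$. Our main results are as follows.

- **An algorithm.** We give a variant of FTRL-Proximal whose average regret is at most
$$\tfrac12\big(\beta s/k-\alpha\big)_+\,sB^2+o(1).$$
For $k>\kappa s$ its total regret is logarithmic. The losses may be adversarial, their minimizers may be dense, and curvature is needed only between sparse vectors (at an arbitrarily small cost in the threshold).
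- **Matching lower bounds.** The constant in this expression cannot be improved. In high dimension we find the minimax regret up to absolute constants on both sides of the threshold and inside the critical window.
- **General constraints.** For any compact set with a nearest-point oracle, convex or not, averages of $\lceil\kappa\rceil$ of its points suffice for $O(\sqrt T)$ regret against the set. For example, matrices of rank $\lceil\kappa\rceil r$ compete with all matrices of rank $r$ and bounded norm.

The closest results concern a single fixed loss. Hard thresholding matches the best $s$-sparse vector with $O(\kappa^2s)$ weights (Jain et al., 2014). Liu and Barber (2020) reach $(2\kappa-1)s$ and show that this is optimal for their class of thresholding methods. Axiotis and Sviridenko (2021) also reach $O(\kappa s)$, and conjecture that linear growth in $\kappa$ is unavoidable in polynomial time. We prove the oracle version of this conjecture, with the exact constant.

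Less is known online. The sparsity regret bounds of Gerchinovitz (2013) use dense predictors and have no known polynomial-time implementation. The fast rates of Agarwal et al. (2012) and Gaillard and Wintenberger (2018) rely on a sparse or nearly sparse minimizer and do not limit the size of the iterates. For adversarial least squares on well-conditioned blocks of examples, Kale et al. (2017) obtain regret $\tilde O(T^{2/3})$ with a number of features that grows like $s\log T$. Their learner reads only the features it selects. In that model we obtain regret $O(\log T)$ with a number of features independent of $T$ (Corollary 8).

| Method | Losses | Nonzero weights | Regret |
|---|---|---|---|
| Jain et al. (2014) | one fixed loss | $O(\kappa^2s)$ | offline |
| Liu and Barber (2020) | one fixed loss | above $(2\kappa-1)s$ | offline |
| Steinhardt et al. (2014) | stochastic, sparse minimizer, irrepresentable | $s$ | $O(s\log d\log T)$ |
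| Kale et al. (2017) | adversarial least squares | $O_\kappa(s\log T)$ | $\tilde O(T^{2/3})$ |
| Theorem 2 | adversarial | $(1+\epsilon)\kappa s$ | $O(s\log(dT)/\epsilon)$ |
| Theorem 3 (lower bound) | one fixed loss | $(1-\epsilon)\kappa s$ | $\Omega(T)$ for $T\le(d/s)^{\Omega(s)}$ |

*Table 1: Guarantees against the best $s$-sparse comparator. Gradient and curvature scales are suppressed.*

**Application to $L_1$ Regularization.** Section 6 treats the three standard algorithms without modification. Lee and Wright (2012) showed that RDA eventually finds the correct support under a nondegeneracy condition. Duchi and Ruan (2021) showed that projected stochastic gradient steps fail to identify active constraints. Steinhardt et al. (2014) gave finite-time bounds under an irrepresentability condition, which limits the correlation between relevant and irrelevant features. Our bounds hold at every finite time and need neither condition.

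## 2 Algorithms and Regret Bounds

Fix integers $1\le s\le k<d$, reals $0\le\alpha\le\beta$ with $\beta>0$, and the box $\mathcal F=[-B,B]^d$. On round $t$ the environment chooses a differentiable $f_t$, possibly depending on earlier rounds. The learner draws a $k$-sparse $X_t\in\mathcal F$ without seeing $f_t$. It then observes a vector $g_t$ such that, given the past, $f_t$ and $X_t$,
$$\mathbb E\,g_t=\nabla f_t(X_t),\qquad \mathbb E\exp(|g_{t,i}|/G)\le e\quad\text{for all }i.\tag{1}$$
Exact or stochastic gradients with $\|g_t\|_\infty\le G$ satisfy (1).

The curvature assumption is
$$\frac\alpha2\|y-x\|^2\le f_t(y)-f_t(x)-\nabla f_t(x)\cdot(y-x)\le\frac\beta2\|y-x\|^2.\tag{2}$$
For $m\in\{1,2,\dots,\infty\}$, we say that (2) holds *at order $m$* if it holds for all $x,y\in3\mathcal F$ whose supports together contain at most $(m+1)k+s$ coordinates. We put
$$\beta_m=\beta+(\beta-\alpha)/m,\qquad \beta_\infty=\beta.$$

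### 2.1 Gated FTRL-Proximal

The algorithm has positive parameters $\mu\ge\alpha$ and $\eta$. Each coordinate has a weight $w_{t,i}$, initially zero, and a cumulative cost $c_{1:t-1,i}$. Round $t$ has three steps.

1. **Gate.** Choose the scalar $\nu_t$ so that the numbers
$$q_{t,i}=\frac1{1+\exp(\eta c_{1:t-1,i}+\nu_t)}$$
sum to $s$. Set $x_{t,i}=q_{t,i}w_{t,i}$.

2. **Sample.** Let $p_{t,i}=\min\{1,kq_{t,i}/s\}$. Select at most $k$ coordinates so that $i$ is selected with probability $p_{t,i}$. Play $X_{t,i}=x_{t,i}/p_{t,i}$ on the selected coordinates and zero elsewhere.

3. **Update.** After observing $g_t$, define
$$\ell_{t,i}(v)=(g_{t,i}-\alpha x_{t,i})v+\frac\mu2v^2,\qquad c_{t,i}=\ell_{t,i}(w_{t,i}),\qquad w_{t+1,i}=\arg\min_{|v|\le B}\ell_{1:t,i}(v).$$

Up to a constant, $\ell_{t,i}(v)$ equals $g_{t,i}v+\frac\alpha2(v-x_{t,i})^2+\frac{\mu-\alpha}2v^2$. The weights therefore follow FTRL-Proximal, with an added origin-centered term when $\mu>\alpha$. The gates take the place of the $L_1$ penalty.

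Step 2 uses systematic sampling (Madow, 1949). Lay half-open intervals of lengths $p_{t,i}$ end to end from zero, draw $U$ uniformly from $[0,1)$, and select the intervals that meet $U+\mathbb Z$. Their total length is at most $k$, so at most $k$ are selected. Since $p_{t,i}\ge q_{t,i}$, we have $X_t\in\mathcal F$.

The algorithm stores two numbers per coordinate. A round takes $O(d)$ operations and the solution of one monotone scalar equation. Low-accuracy bisection suffices, as noted after Lemma 6.

### 2.2 Motivation for Randomization and Restricted Curvature

Randomization is necessary even when $\kappa=s=1$. Let $B=1$ and consider a deterministic learner with $k$-sparse iterates. Choose $i_t\le k+1$ outside the support of $X_t$, and let $f_t(x)=\frac12\|x-e_{i_t}\|^2$. The learner pays at least $1/2$ on each round. Some index $i$ occurs with frequency $p\ge1/(k+1)$, and $u=pe_i$ pays $(1-p^2)/2$ on average. The regret is thus linear in $T$.

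For least squares, suppose that the adversary chooses on each round a distribution for the example $(\theta_t,y_t)$. Take $f_t(x)=\frac12\mathbb E(\theta_t\cdot x-y_t)^2$, and let $g_t$ be the gradient on the realized example. Then (2) says that the sparse eigenvalues of $\mathbb E\,\theta_t\theta_t^\top$ lie in $[\alpha,\beta]$. It places no condition on the labels. Without conditions on the features, online sparse regression is computationally hard (Foster et al., 2016).

### 2.3 Summary of Regret Bounds

Let $\mathcal R^*$ be the minimax value of $\mathbb E\,\mathrm{Regret}(u)$. The minimum is over all learners with $k$-sparse iterates. The maximum is over $s$-sparse $u\in\mathcal F$ and environments satisfying (1), and (2) at order $\infty$. Define
$$\Delta=\frac{\beta s}k-\alpha,\qquad \rho=\frac GB\sqrt{\frac{\log d}T}.$$

**Corollary 1.** *Suppose $G\ge8\beta B$ and $(4kT)^4\le d\le e^T$. Then, with absolute constants in $\Theta(\cdot)$,*
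$$\mathcal R^*=\begin{cases}\Theta\big(G^2s\log d\,/\,|\Delta|\big),&\Delta\le-\rho,\\[2pt] \Theta\big(GBs\sqrt{T\log d}\big),&|\Delta|\le\rho,\\[2pt] \tfrac12\Delta sB^2T+\Theta\big(GBs\sqrt{T\log d}\big),&\Delta\ge\rho.\end{cases}$$

The upper bounds come from the next theorem, which holds for every $d$ and $T$.

**Theorem 2.** *Assume (1), and (2) at order $m$. Choose $\mu\ge\alpha$ with $\mu>\beta_ms/k$, and set*
$$H=G+\mu B,\qquad \eta=\frac{\mu-\beta_ms/k}{4H^2}.$$
*Gated FTRL-Proximal plays only $k$-sparse vectors, and for every $s$-sparse $u\in\mathcal F$,*
$$\mathbb E\,\mathrm{Regret}(u)\le\frac{\mu-\alpha}2\|u\|^2T+\frac{4H^2s\log(ed/s)}{\mu-\beta_ms/k}+\frac{H^2s\log(eT)}\mu.$$

In particular, suppose $\alpha>0$ and $k\ge(1+\epsilon)\beta_ms/\alpha$ with $0<\epsilon\le1$. The choice $\mu=\alpha$ gives
$$\mathbb E\,\mathrm{Regret}(u)\le\frac{H^2s}\alpha\Big(\frac8\epsilon\log\frac{ed}s+\log(eT)\Big).\tag{3}$$
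At $k=\beta_ms/\alpha$, taking $\mu-\alpha$ of order $T^{-1/2}$ gives regret $O(\sqrt T)$. When all $f_t$ are equal, the iterate of a uniformly random round is a $k$-sparse solution whose expected excess loss is at most the bound divided by $T$.

Corollary 1 assumes a large dimension and gradients at the played points only. The threshold persists without these restrictions. We allow two kinds of *oracle call* to a function $f$:

- The algorithm submits any $x\in\mathbb R^d$ and receives $f(x)$ and $\nabla f(x)$.
- The algorithm submits any proper, closed, strongly convex $R$ and receives $\arg\min(f+R)$.

The second kind covers the implicit and composite updates of McMahan (2010).

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $p=\big(es/(\epsilon^4d)\big)^{\epsilon^2s}$. Consider any randomized algorithm that makes at most $N$ oracle calls and outputs a point. There are a function $f$ satisfying (2) on $\mathbb R^d$, with $\|\nabla f\|_\infty\le4\beta B$ on $\mathcal F$, and an $s$-sparse $u\in\mathcal F$ with the following property. With probability at least $1-(N+1)p$, every $k$-sparse $X$ that the algorithm queries or outputs satisfies*
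$$f(X)-f(u)\ge\tfrac12(\Delta-6\epsilon\beta)\,sB^2.$$

If $k\le(1-\delta)\kappa s$, take $\epsilon=\delta/(12\kappa)$. The gap is then at least $\delta\alpha sB^2/4$. Once $d\ge e^2s/\epsilon^8$, we have $p\le(s/d)^{\epsilon^2s/2}$. For fixed $\kappa$ and $\delta$, closing the gap thus takes a fixed power of $\binom ds$ calls.

### 2.4 Notation and Technical Background

A subscript $1{:}t$ denotes a sum over rounds, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. The variance of a random vector is $\mathbb E\|X-\mathbb EX\|^2$. We write $\mathbb E_t$ for expectation given the past and $f_t$. We use four known facts.

**A. Strong FTRL Lemma** (McMahan, 2010). If each $w_{t+1}$ minimizes $\ell_{1:t}$ over a fixed set containing $u$, then
$$\sum_t\big(\ell_t(w_t)-\ell_t(u)\big)\le\sum_t\big(\ell_{1:t}(w_t)-\ell_{1:t}(w_{t+1})\big).$$

**B. Martingale bound** (Hoeffding's lemma and Ville's inequality). Let martingale differences $\zeta_t$ lie in predictable intervals of lengths $2r_t$, and fix $a>0$. With probability at least $1-\delta$, for all $n$,
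$$\zeta_{1:n}\le\frac a2\sum_{t\le n}r_t^2+\frac{\log(1/\delta)}a.$$

**C. Chernoff bound** (Hoeffding, 1963). A hypergeometric variable $Z$ satisfies $\Pr(Z\ge j)\le(e\,\mathbb EZ/j)^j$ for real $j>0$.

**D. Gaussian smoothing** (Duchi et al., 2012). Let $\varphi$ be convex and $D$-Lipschitz, and let $Z$ be a standard Gaussian vector. Then $z\mapsto\mathbb E\varphi(z+\sigma Z)$ has gradient $\mathbb E\nabla\varphi(z+\sigma Z)$, and this gradient is $(D/\sigma)$-Lipschitz.

## 3 Strong Convexity Pays for Sampling

Sampling a sparse vector with a prescribed mean is Maurey's classical device; see Shalev-Shwartz et al. (2010). For smooth losses it costs a multiple of the sampling variance on every round. We show that strong convexity supplies a negative term of the same form. Related variance terms appear in $Q$-aggregation (Dai et al., 2012) and in Boolean relaxations of sparse regression (Pilanci et al., 2015). Learning distributions against quadratic surrogates is studied by van der Hoeven et al. (2018).

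**Theorem 4.** *Suppose that on round $t$ the learner holds a distribution $P_t$, determined by the past, with mean $x_t$ and variance $V_t$. It plays a $k$-sparse $X_t\in\mathcal F$ with conditional mean $x_t$ and conditional variance at most $V_t/n$, for a real $n\ge1$. Let $\mu\ge\alpha$, and define*
$$\ell_t(\xi)=(g_t-\alpha x_t)\cdot\xi+\frac\mu2\|\xi\|^2,\qquad \ell_t(P_t)=\int\ell_t\,dP_t.$$
*If $g_t$ is unbiased and (2) holds at order $m$, then for every $s$-sparse $u\in\mathcal F$,*
$$\mathbb E\,\mathrm{Regret}(u)\le\mathbb E\sum_{t=1}^T\Big(\ell_t(P_t)-\ell_t(u)-\frac{\mu-\beta_m/n}2V_t\Big)+\frac{\mu-\alpha}2\|u\|^2T.$$
*If (2) holds on all of $\mathbb R^d$, this holds with $m=\infty$ for any $u$ and any bounded $X_t$.*

The surrogates $\ell_t$ have spherical level sets, so minimizing their sum over any set is a nearest-point problem. We give a consequence first and prove the theorem at the end of the section.

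Let $\mathcal U$ be a compact subset of the ball of radius $D$ about the origin. Let $\Pi$ be a nearest-point map for $\mathcal U$, and let $W=\mathbb E\max_{\xi\in\mathcal U}Z\cdot\xi$ be its Gaussian width. Given an integer $n\ge1$ and $\sigma>0$, set $\mu=\max\{\alpha,\beta/n\}$ and $z_0=0$. Using independent standard Gaussian vectors $Z_{t,j}$, play and update by
$$\xi_{t,j}=\Pi\Big(-\frac{z_{t-1}+\sigma Z_{t,j}}{\mu t}\Big),\qquad X_t=\frac1n\sum_{j=1}^n\xi_{t,j},\qquad z_t=z_{t-1}+g_t-\alpha X_t.$$

**Corollary 5.** *Suppose (2) holds on $\mathbb R^d$, and $g_t$ is unbiased with $\mathbb E_t\|g_t\|^2\le G_2^2$. For every $u\in\mathcal U$,*
$$\mathbb E\,\mathrm{Regret}(u)\le\frac12\Big(\frac\beta n-\alpha\Big)_+\|u\|^2T+\sigma W+\frac{D(G_2+\alpha D)^2T}{2\sigma}.$$

With $n=\lceil\kappa\rceil$ and the best $\sigma$, the bound is $(G_2+\alpha D)\sqrt{2DWT}$. For matrices of rank at most $r$ in a Frobenius ball, $\Pi$ is a truncated singular value decomposition followed by rescaling. Hazan and Minasyan (2020) also average perturbed leaders, but without strong convexity their number of samples grows with $T$.

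*Proof.* We use the smoothed potential of Abernethy et al. (2014):
$$\Phi_t(z)=\mathbb E\max_{\xi\in\mathcal U}\Big\{-(z+\sigma Z)\cdot\xi-\frac{\mu t}2\|\xi\|^2\Big\}.$$
Let $P_t$ be the conditional law of $\xi_{t,1}$, which is the maximizer in $\Phi_t(z_{t-1})$. Substituting this maximizer into $\Phi_{t-1}(z_{t-1})$ gives
$$\Phi_t(z_{t-1})\le\Phi_{t-1}(z_{t-1})-\frac\mu2\big(\|x_t\|^2+V_t\big).$$
Write $h_t=g_t-\alpha X_t$. Fact D gives
$$\Phi_t(z_t)\le\Phi_t(z_{t-1})-h_t\cdot x_t+\frac D{2\sigma}\|h_t\|^2.$$
Also $\Phi_0(0)=\sigma W$ and $\Phi_T(z_T)\ge-z_T\cdot u-\frac{\mu T}2\|u\|^2$. Sum over $t$ and use $\mathbb E_th_t=\mathbb E_tg_t-\alpha x_t$ to obtain
$$\mathbb E\sum_t\big(\ell_t(P_t)-\ell_t(u)\big)\le\sigma W+\frac{D(G_2+\alpha D)^2T}{2\sigma}.$$
Since $X_t$ has variance $V_t/n$ and $\mu\ge\beta/n$, Theorem 4 completes the proof. ∎

**Proof of Theorem 4.** Fix a round, condition on the past and $f_t$, and drop the index $t$. Let $v\le V/n$ be the variance of $X$. Let $Y$ be the average of $m$ further independent copies of $X$, or $Y=x$ if $m=\infty$.

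We move the sampling noise onto the comparator by considering $y=u+X-Y$. The points $X$, $u$ and $y$ lie in $3\mathcal F$ and together use at most $(m+1)k+s$ coordinates. The lower inequality of (2) at $X$ and the upper inequality at $u$ give
$$f(X)+\nabla f(X)\cdot(u-Y)+\frac\alpha2\|u-Y\|^2\le f(y)\le f(u)+\nabla f(u)\cdot(X-Y)+\frac\beta2\|X-Y\|^2.$$
The vectors $X$ and $Y$ are independent with mean $x$. Hence $\mathbb E\|u-Y\|^2=\|u-x\|^2+v/m$ and $\mathbb E\|X-Y\|^2=(1+1/m)v$. Taking expectations,
$$\mathbb Ef(X)-f(u)\le\mathbb Eg\cdot(x-u)-\frac\alpha2\|x-u\|^2+\frac{\beta_m}{2n}V.\tag{4}$$
Since $\int\|\xi\|^2dP=\|x\|^2+V$, expanding the definition of $\ell$ gives
$$\ell(P)-\ell(u)=g\cdot(x-u)-\frac\alpha2\|x-u\|^2+\frac\mu2V+\frac{\mu-\alpha}2\big(\|x\|^2-\|u\|^2\big).$$
Substitute this into (4), discard the nonpositive term $-\frac{\mu-\alpha}2\|x\|^2$, and sum over rounds. Sparsity and the box were used only to invoke (2), which proves the last claim. ∎

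## 4 Regret Analysis

The negative term in Theorem 4 lets the gates use a constant learning rate. This is the source of the logarithmic bound.

**Proof of Theorem 2.** Let $P_t$ set coordinate $i$ to $w_{t,i}$ with probability $q_{t,i}$ and to zero otherwise, independently across coordinates. Its mean is $x_t$, and
$$V_t=\sum_iq_{t,i}(1-q_{t,i})w_{t,i}^2,\qquad \ell_t(P_t)=\sum_iq_{t,i}c_{t,i}.$$
A coordinate of $X_t$ with $p_{t,i}=1$ has variance zero. Any other coordinate has variance
$$x_{t,i}^2\Big(\frac1{p_{t,i}}-1\Big)=q_{t,i}\Big(\frac sk-q_{t,i}\Big)w_{t,i}^2\le\frac sk\,q_{t,i}(1-q_{t,i})w_{t,i}^2.$$
So Theorem 4 applies with $n=k/s$.

Choose a set $S$ of exactly $s$ coordinates containing the support of $u$. Then
$$\sum_t\big(\ell_t(P_t)-\ell_t(u)\big)=\sum_t\Big(\sum_iq_{t,i}c_{t,i}-\sum_{i\in S}c_{t,i}\Big)+\sum_{i\in S}\sum_t\big(\ell_{t,i}(w_{t,i})-\ell_{t,i}(u_i)\big).$$
By Lemmas 6 and 7 below, the expectation of this quantity is at most
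$$\frac{s\log(ed/s)}\eta+2\eta H^2\,\mathbb E\sum_tV_t+\frac{H^2s\log(eT)}\mu.$$
Our choice of $\eta$ makes $2\eta H^2=\frac12(\mu-\beta_ms/k)$. The variance terms therefore cancel in Theorem 4, leaving the stated bound. ∎

Both lemmas use the variables $Z_{t,i}=|g_{t,i}|+\mu B$. The ratio $Z_{t,i}/H$ is a convex combination of $|g_{t,i}|/G$ and $1$, so (1) implies $\mathbb E_te^{Z_{t,i}/H}\le e$. For $y\ge0$ and $a>0$ we have $y^2\le4e^{ay}/(ae)^2$. Taking $a=1$ and $a=3/4$ gives
$$\mathbb E_tZ_{t,i}^2\le2H^2,\qquad \mathbb E_t\big[Z_{t,i}^2e^{Z_{t,i}/(4H)}\big]\le4H^2.\tag{5}$$

**Lemma 6.** *For every set $S$ of $s$ coordinates,*
$$\mathbb E\sum_t\Big(\sum_iq_{t,i}c_{t,i}-\sum_{i\in S}c_{t,i}\Big)\le\frac{s\log(ed/s)}\eta+2\eta H^2\,\mathbb E\sum_tV_t.$$

*Proof.* Define
$$\Phi_t(\nu)=\nu s+\sum_i\log\big(1+e^{-\eta c_{1:t,i}-\nu}\big),\qquad \Phi_t^*=\min_\nu\Phi_t(\nu).$$
The equation $\sum_iq_{t,i}=s$ says that $\nu_t$ minimizes $\Phi_{t-1}$. Taking $\nu=\log(d/s)$ shows that $\Phi_0^*\le s\log(ed/s)$. Keeping only the terms with $i\in S$ and using $\log(1+e^y)\ge y$ shows that $\Phi_T^*\ge-\eta\sum_{i\in S}c_{1:T,i}$. Moreover,
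$$\Phi_t^*-\Phi_{t-1}^*\le\Phi_t(\nu_t)-\Phi_{t-1}(\nu_t)=\sum_i\log\big(1-q_{t,i}+q_{t,i}e^{-\eta c_{t,i}}\big).$$

From $e^a\le1+a+\frac12a^2e^{|a|}$ we get, for $q\in[0,1]$ and real $y$,
$$\log(1-q+qe^{-y})=-qy+\log\big((1-q)e^{qy}+qe^{-(1-q)y}\big)\le-qy+\tfrac12q(1-q)y^2e^{|y|}.$$
Now $c_{t,i}=w_{t,i}\big(g_{t,i}+(\mu/2-\alpha q_{t,i})w_{t,i}\big)$, so $|c_{t,i}|\le|w_{t,i}|Z_{t,i}$. Also $\eta B\le\mu B/(4H^2)\le1/(4H)$. By (5),
$$\mathbb E_t\big[\Phi_t^*-\Phi_{t-1}^*\big]\le-\eta\,\mathbb E_t\sum_iq_{t,i}c_{t,i}+2\eta^2H^2V_t.$$
Sum over $t$ and divide by $\eta$. ∎

The computed $\nu_t$ may exceed the exact root by up to $1/T$. The gates then sum to at most $s$, so the sampling step remains valid. Since $\Phi_{t-1}'\le s$, the bound grows by at most $s/\eta$.

**Lemma 7.** *For every coordinate $i$ and every $|u_i|\le B$,*
$$\mathbb E\sum_t\big(\ell_{t,i}(w_{t,i})-\ell_{t,i}(u_i)\big)\le\frac{H^2\log(eT)}\mu.$$

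*Proof.* Drop the index $i$ and put $h=w_{t+1}-w_t$. The optimality of $w_t$ gives $\ell_{1:t-1}'(w_t)h\ge0$. Hence
$$\ell_{1:t}(w_t)-\ell_{1:t}(w_{t+1})\le-\ell_t'(w_t)h-\frac{\mu t}2h^2\le\frac{\ell_t'(w_t)^2}{2\mu t}.$$
Here $|\ell_t'(w_t)|=|g_t+(\mu-\alpha q_t)w_t|\le Z_t$. Apply Fact A and (5). ∎

Because the algorithm needs gradients only at its own sparse points, it also works when few features of each example can be read.

**Corollary 8.** *Let $\alpha>0$ and $k=\lceil4\kappa s\rceil<d$. Fix any sequence of examples with $\|\theta_t\|_\infty\le1$ and $|y_t|\le1$, divided into consecutive blocks of length $n_0$. Suppose that on each block the $(2k+s)$-sparse eigenvalues of $n_0^{-1}\sum_t\theta_t\theta_t^\top$ lie in $[\alpha,\beta]$. There is a polynomial-time learner that reads at most $k+1$ features per example and has expected squared-loss regret*
$$O\big(n_0d^2(1+kB)^2s\log(dT)/\alpha\big)$$
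*against the best $s$-sparse point of $\mathcal F$.*

*Proof.* Treat the average of $\frac12(\theta_t\cdot x-y_t)^2$ over a block as one loss. On each example, read the support of the current point $X$ and one uniformly random coordinate $j$. The block average of the vectors $d(\theta_t\cdot X-y_t)\theta_{t,j}e_j$ satisfies (1) with $G=d(1+kB)$. Since $\beta_1\le2\beta$ and $\alpha\le1$, we may apply (3) with $m=\epsilon=1$ and $H\le2G$. Multiply by $n_0$. ∎

## 5 Lower Bounds

Both constructions use the same accounting. A coordinate with slope $-c$ and curvature $\beta$ can reduce the loss by $c^2/(2\beta)$. With curvature $\alpha$ it can reduce the loss $\kappa$ times as much. A learner that cannot locate the $s$ coordinates of low curvature needs $\kappa s$ ordinary ones to match them.

### 5.1 A Lower Bound for Noisy Gradients

**Theorem 9.** *Under the assumptions of Corollary 1, for every $b\in[0,B]$,*
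$$\mathcal R^*\ge\tfrac14Gsb\sqrt{T\log d}+\tfrac12\Delta sb^2T-\tfrac18GBs.$$

*Proof.* Put $c=\beta bs/k$ and $\gamma=\frac G4\sqrt{\log d/T}$. For a set $S$ of coordinates, define
$$f_S(x)=\sum_{i\notin S}\Big(\frac\beta2x_i^2-cx_i\Big)+\sum_{i\in S}\Big(\frac\alpha2x_i^2-(c+\gamma)x_i\Big).$$
This function satisfies (2). Since $c\le G/8$ and $\gamma\le G/4$, its partial derivatives on $\mathcal F$ are at most $G/2$ in absolute value. The environment uses $f_S$ on every round. It returns independent values $g_{t,i}\in\{-G,G\}$ with the correct means.

Form $s$ disjoint blocks of $\lfloor d/s\rfloor$ coordinates. Let $S$ contain one uniformly random coordinate from each block, and take $u=b\mathbf 1_S$. Let $A$ be the union of the supports played. Then
$$f_S(X_t)\ge-\frac{kc^2}{2\beta}-\frac{GB}2|S\cap A|,\qquad f_S(u)=s\Big(\frac\alpha2b^2-cb-\gamma b\Big).$$
Substituting the value of $c$,
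$$\mathbb E\,\mathrm{Regret}(u)\ge T\Big(\gamma sb+\frac12\Delta sb^2-\frac{GB}2\,\mathbb E|S\cap A|\Big).$$
It remains to prove $\mathbb E|S\cap A|\le s/(4T)$.

Fix one block and condition on the elements $S'$ chosen from the other blocks. Let $\mathbb P_0$ be the law of the interaction under $f_{S'}$, and let $\mathbb P_i$ be its law under $f_{S'\cup\{i\}}$. Before coordinate $i$ is first played, the two feedback laws differ only in that coordinate, where the means are $-c$ and $-c-\gamma$. On each such round the likelihood ratio has conditional second moment
$$1+\frac{\gamma^2}{G^2-c^2}\le1+\frac{2\gamma^2}{G^2}$$
under $\mathbb P_0$.

Let $\Lambda$ be the product of these ratios over the rounds before $i$ is first played. Then $\mathbb E_0\Lambda^2\le e^{2T\gamma^2/G^2}=d^{1/8}$. The event $i\in A$ is determined by that feedback and the learner's random bits, so
$$\mathbb P_i(i\in A)=\mathbb E_0\big[\Lambda\,\mathbf 1\{i\in A\}\big]\le\sqrt{d^{1/8}\,\mathbb P_0(i\in A)}.$$
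Since $|A|\le kT$, the average of $\mathbb P_0(i\in A)$ over the block is at most $2skT/d$. By concavity, the average of $\mathbb P_i(i\in A)$ is at most $\sqrt{2skTd^{-7/8}}$. This is at most $1/(4T)$, because $d^{7/8}\ge(4kT)^3$. Sum over the blocks. The bound holds on average over $S$, and hence for some fixed $S$. ∎

**Proof of Corollary 1.** For the upper bounds, apply Theorem 2 with $\mu=\max\{\alpha,\beta s/k+\rho\}$. The assumptions give $H\le3G$ and $\log(eT)=O(\log d)$. If $\Delta\le-\rho$, then $\mu=\alpha\ge|\Delta|$ and the bound is $O(G^2s\log d/|\Delta|)$. Otherwise $\mu-\alpha=\Delta+\rho$, and the bound is $\frac12\Delta sB^2T+O(GBs\sqrt{T\log d})$.

For the lower bounds, apply Theorem 9 in the three regimes with $b=B\rho/(4|\Delta|)$, $b=B/4$ and $b=B$, respectively. Its first two terms sum to at least
$$\frac{G^2s\log d}{32|\Delta|},\qquad \frac{GBs\sqrt{T\log d}}{32},\qquad \frac12\Delta sB^2T+\frac{GBs\sqrt{T\log d}}4.$$
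The inequalities $T\ge\log d\ge4\log(4T)$ force $\log d\ge16$. In the first regime we also have $|\Delta|\le\beta\le G/(8B)$. Each term containing $\log d$ is therefore at least $GBs/2$, and absorbs the error $GBs/8$. ∎

### 5.2 A Lower Bound for Exact and Implicit Oracles

A single exact gradient at a dense point would reveal $S$ in the previous construction. We now confine the low curvature to a narrow cone.

**Proof of Theorem 3.** Let $S$ be a uniformly random set of $s$ coordinates, and put
$$v=\mathbf 1_S/\sqrt s,\qquad \phi(x)=v\cdot x-2\epsilon\|x\|,\qquad \psi(x)=\tfrac12\phi(x)_+^2.$$
Set $\beta'=\alpha+(\beta-\alpha)/(1+2\epsilon)$ and $c=\beta'Bs/k$, and define
$$f_0(x)=\frac{\beta'}2\|x\|^2-c\sum_ix_i,\qquad f(x)=f_0(x)-(\beta'-\alpha)\psi(x).$$

*Curvature.* The function $\psi$ is continuously differentiable, and both it and its gradient vanish where $\phi\le0$. On the open convex set $\{\phi>0\}$, write $\hat x=x/\|x\|$. There
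$$\nabla^2\psi=\nabla\phi\nabla\phi^\top-2\epsilon\frac{\phi(x)}{\|x\|}\big(I-\hat x\hat x^\top\big).$$
On this set $\phi(x)\le\|x\|$ and $\|\nabla\phi\|^2=1-4\epsilon\,v\cdot\hat x+4\epsilon^2\le1$. Thus $-2\epsilon I\preceq\nabla^2\psi\preceq I$. Integrating along segments shows that $f$ satisfies (2) everywhere.

On $\mathcal F$ we have $\phi(x)_+\le\min\{B\sqrt s,\|x\|\}$. Hence $\|\nabla\psi\|_\infty\le2B$ and $\|\nabla f\|_\infty\le4\beta B$.

*The gap.* If $X$ is $k$-sparse and $\phi(X)\le0$, then
$$f(X)=f_0(X)\ge-\frac{kc^2}{2\beta'}=-\frac{sB^2}2\cdot\frac{\beta's}k.$$
For $u=B\mathbf 1_S$,
$$f(u)=\frac{sB^2}2\Big(\beta'-(\beta'-\alpha)(1-2\epsilon)^2-\frac{2\beta's}k\Big)\le\frac{sB^2}2\Big(\alpha+4\epsilon\beta-\frac{2\beta's}k\Big).$$
Since $\beta'\ge\beta-2\epsilon\beta$ and $s\le k$, it follows that $f(X)-f(u)\ge\frac12(\Delta-6\epsilon\beta)sB^2$.

*The cone is hard to find.* Fix a unit vector $x$ and let $J=\{i:|x_i|>\epsilon/\sqrt s\}$. Then $|J|\le s/\epsilon^2$ and
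$$v\cdot x\le\epsilon+\sqrt{|S\cap J|/s}.$$
So $\phi(x)>0$ requires $|S\cap J|>\epsilon^2s$. The mean of $|S\cap J|$ is at most $s^2/(\epsilon^2d)$, and Fact C gives $\Pr(\phi(x)>0)\le p$. By homogeneity this holds for every fixed $x$.

Now fix the algorithm's random bits and run it on $f_0$. Record each query point, each minimizer returned by the oracle, and the output. These are at most $N+1$ points, and they do not depend on $S$. With probability at least $1-(N+1)p$, all of them have $\phi\le0$.

On this event $f$ and $f_0$ have the same value and gradient at every recorded point. A recorded minimizer of $f_0+R$ then satisfies the optimality condition for $f+R$, and so is its unique minimizer. By induction, the run on $f$ equals the run on $f_0$, and the gap applies. Averaging over the random bits and then fixing $S$ proves the theorem. ∎

## 6 Sparsity with $L_1$ Regularization

We return to the standard algorithms, which play their iterates $x_t$ directly. Let $x_1=0$, and let the $Q_t$ be nonnegative diagonal matrices with $Q_1\succ0$, possibly chosen adaptively. Consider
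$$x_{t+1}=\arg\min_{x\in\mathcal F}\ g_{1:t}\cdot x+\lambda\sqrt{t+1}\,\|x\|_1+\frac12\sum_{\tau\le t}\big\|Q_\tau^{1/2}(x-y_\tau)\big\|^2.\tag{6}$$
The centers $y_\tau=0$ give RDA, and $y_\tau=x_\tau$ give FTRL-Proximal. The square-root penalty schedule is that of Steinhardt et al. (2014).

In view of Section 2.2, deterministic methods need a further assumption. Throughout this section, $g_t$ is unbiased, $\|g_t\|_\infty\le G$, and a fixed $u$ minimizes every $f_t$ over $\mathbb R^d$. Write
$$R_n=\sum_{t\le n}\big(f_t(x_t)-f_t(u)\big),\qquad A_n=\bigcup_{t\le n}\mathrm{supp}(x_t).$$
The next result is an online counterpart of the bound on the size of the Lasso solution due to Bickel et al. (2009).

**Theorem 10.** *Suppose the upper inequality in (2) holds whenever $y-x$ is $K$-sparse. Let $0<\delta<1$ and $\lambda\ge6G\sqrt{\log(2dT/\delta)}$. For either RDA or FTRL-Proximal, with probability at least $1-\delta$, for all $1\le n\le T$,*
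$$\min\{|A_{n+1}|,K\}\le\frac{8\beta}{\lambda^2}R_{n-1}.$$

Since $A_n$ counts every feature ever used, the bound also applies to averages of the iterates.

*Proof.* Put $L_0=\log(2dT/\delta)$. By Fact B and a union bound, with probability at least $1-\delta$,
$$\Big|\sum_{\tau\le t}\big(g_{\tau,i}-\nabla_if_\tau(x_\tau)\big)\Big|\le G\sqrt{2tL_0}\qquad\text{for all }i\text{ and all }t\le T.$$
Let $i\in A_{n+1}$, and let $t\le n$ be the first index with $x_{t+1,i}\ne0$. For both algorithms $y_{\tau,i}=0$ when $\tau\le t$. Hence (6) forces $|g_{1:t,i}|>\lambda\sqrt{t+1}$. Removing the last gradient and the earlier noise gives
$$\Big|\sum_{\tau<t}\nabla_if_\tau(x_\tau)\Big|>\lambda\sqrt t-G-G\sqrt{2tL_0}\ge\frac\lambda2\sqrt t.$$
By Cauchy–Schwarz,
$$\sum_{\tau<t}\nabla_if_\tau(x_\tau)^2\ge\lambda^2/4.\tag{7}$$

Take $J\subseteq A_{n+1}$ of size $\min\{|A_{n+1}|,K\}$, and let $\nabla_J$ denote the gradient restricted to $J$. Smoothness gives
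$$f_\tau(u)\le f_\tau\big(x_\tau-\nabla_Jf_\tau(x_\tau)/\beta\big)\le f_\tau(x_\tau)-\frac{\|\nabla_Jf_\tau(x_\tau)\|^2}{2\beta}.$$
Summing (7) over $J$ yields $|J|\lambda^2/4\le2\beta R_{n-1}$. ∎

A small support in turn gives small regret, and the two implications close an induction.

**Corollary 11.** *Let $u\in\mathcal F$ be $s$-sparse and $\alpha>0$. Put $L=\log(eT/\delta)$ and $K=\lfloor40\kappa sL\rfloor+1$. Suppose (2) holds whenever $y-x$ is $(K+s)$-sparse. Run FTRL-Proximal with $Q_t=\frac\alpha4I$ and*
$$\lambda=G\max\big\{6\sqrt{\log(2dT/\delta)},\ 8\sqrt{\kappa L}\big\}.$$
*With probability at least $1-2\delta$,*
$$|A_{T+1}|\le40\kappa sL\qquad\text{and}\qquad R_T\le6s\lambda^2L/\alpha.$$

*Proof.* We first bound $R_n$ for any $1\le n\le T$ with $|A_{n+1}|<K$. Put $\sigma=\alpha/4$ and $\lambda_t=\lambda(\sqrt{t+1}-\sqrt t)$ for $t\ge0$. Let $h_t$ be the objective in (6), with $h_0=\lambda\|\cdot\|_1$. Since $h_{t-1}$ is $\sigma(t-1)$-strongly convex and is minimized at $x_t$,
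$$\begin{aligned}h_t(x_{t+1})-h_{t-1}(x_t)&\ge g_t\cdot x_{t+1}+\frac{\sigma t}2\|x_{t+1}-x_t\|^2+\lambda_t\|x_{t+1}\|_1\\&\ge g_t\cdot x_t-\frac{G^2K}{2\sigma t}+\lambda_t\|x_{t+1}\|_1.\end{aligned}$$
The second line uses that $x_{t+1}-x_t$ is $K$-sparse.

Sum over $t\le n$, and use $h_n(u)\ge h_n(x_{n+1})+\frac{\sigma n}2\|x_{n+1}-u\|^2$. The penalty terms total $\sum_{t=0}^n\lambda_t(\|u\|_1-\|x_{t+1}\|_1)$, and
$$\lambda_t\big(\|u\|_1-\|x_{t+1}\|_1\big)\le\lambda_t\sqrt s\,\|x_{t+1}-u\|\le\frac{s\lambda_t^2}{2\sigma}+\frac\sigma2\|x_{t+1}-u\|^2.$$
Since $\sum_{t=0}^n\lambda_t^2\le\frac54\lambda^2L$, we obtain
$$\sum_{t\le n}g_t\cdot(x_t-u)\le\frac\alpha4\sum_{t\le n}\|x_t-u\|^2+\frac{5s\lambda^2L}{2\alpha}+\frac{2G^2K\log(eT)}\alpha.\tag{8}$$

Next apply Fact B to $\zeta_t=(\nabla f_t(x_t)-g_t)\cdot(x_t-u)\,\mathbf 1\{|A_t|<K\}$. We may take $r_t^2=2KG^2\|x_t-u\|^2$ and $a=\alpha/(4KG^2)$. With probability at least $1-\delta$, for all $n$,
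$$\zeta_{1:n}\le\frac\alpha4\sum_{t\le n}\|x_t-u\|^2+\frac{4G^2K\log(1/\delta)}\alpha.\tag{9}$$
Add (8) and (9) and use the lower inequality in (2). Whenever $|A_{n+1}|<K$,
$$R_n\le\frac L\alpha\Big(\frac52s\lambda^2+4G^2K\Big).\tag{10}$$
This also holds for $n=0$.

Now work on the events of (9) and Theorem 10. We have $A_1=\emptyset$. If $|A_n|<K$ with $n\le T$, then (10) bounds $R_{n-1}$, and
$$\min\{|A_{n+1}|,K\}\le20\kappa sL+\frac{32\kappa LG^2}{\lambda^2}K\le20\kappa sL+\frac K2<K.$$
By induction $|A_{T+1}|<K$. Finally, $K\le41\kappa sL$ gives $4G^2K\le3s\lambda^2$, and (10) gives the regret bound. ∎

Theorem 10 depends on thresholding the accumulated gradient, in which noise cancels. FOBOS instead plays
$$x_{t+1}=\arg\min_{x\in\mathcal F}\ g_t\cdot x+\lambda_t\|x\|_1+\tfrac12\big\|Q_{1:t}^{1/2}(x-x_t)\big\|^2,$$
so its threshold must be large enough to suppress a single noisy gradient.

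**Theorem 12.** *There is an environment with $s=\alpha=\beta=B=1$ and $G=3$ with the following properties.*

1. *For all diagonal learning rates, every fixed non-increasing sequence $\lambda_t\ge0$ and every $T$, FOBOS has either $R_T\ge T/2$ or $\mathbb E\|x_{T+1}\|_0\ge(d-1)/2$.*
2. *With $\lambda$ as in Theorem 10, RDA and FTRL-Proximal each have $|A_{T+1}|\le1$ with probability at least $1-\delta$. Tuned as in Corollary 11, FTRL-Proximal has $R_T=O(\log(dT/\delta)\log(eT/\delta))$ with probability at least $1-2\delta$.*

*Proof.* Let $f_t(x)=\frac12\|x-e_1\|^2$. Return $g_{t,1}=x_{t,1}-1$, and return $g_{t,i}=x_{t,i}+2\varepsilon_{t,i}$ for $i\ge2$, where the $\varepsilon_{t,i}$ are independent random signs.

FOBOS sets $x_{t+1,i}=0$ exactly when $|g_{t,i}-(Q_{1:t})_{ii}x_{t,i}|\le\lambda_t$. If $\lambda_T\ge1$, the first coordinate stays at zero, and $R_T\ge T/2$. Suppose instead that $\lambda_T<1$, and let $i\ge2$. With probability at least $1/2$ we have $\varepsilon_{T,i}x_{T,i}\le0$. In that case $|g_{T,i}-(Q_{1:T})_{ii}x_{T,i}|\ge1$, so $x_{T+1,i}\ne0$.

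For the other two algorithms, $\nabla_if_t(x_t)=0$ as long as a coordinate $i\ge2$ is zero. So (7) cannot hold at the first use of such a coordinate, and it is never used. The regret bound is Corollary 11. ∎

## 7 Conclusions and Open Questions

The condition number is exactly the factor by which a sparse model must grow before an oracle-efficient method can compete with the best $s$-sparse comparator. The factor is the same for one fixed loss as for an adversarial sequence, and implicit updates do not change it. On stochastic problems, RDA and FTRL-Proximal obey a support bound that FOBOS does not, for the reason McMahan (2010) proposed.

Several questions remain. Our lower bounds concern oracle access, so they do not settle the complexity of explicitly given least-squares problems. The gated algorithm uses the curvature constants, and we do not know whether the same bounds are possible without them. Its iterates are sparse but its state is not, which leaves open the best tradeoff when training memory is also limited. Finally, we do not know whether the logarithmic factor in the support bound of Corollary 11 is necessary.
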